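# Uniqueness of Shapley explanations for inputs with repeated words

Claude

*Autonomous unpublished manuscript*

## Abstract

SHAP is often recommended because it is the only explanation that satisfies a short list of axioms. The rigorous proof of this fact by van Batenburg assumes that different sets of features give different inputs. For a bag-of-words model, this assumption fails as soon as a word is repeated. We study what remains of uniqueness in that case.

Our first result is that local accuracy, missingness, symmetry and consistency determine SHAP if and only if at most one word is repeated.

Our second result is that Shapley's linear axioms tolerate far more repetition. If the word counts are $m_1\le\dots\le m_r$, these axioms determine SHAP whenever $m_a\le a$ for all $a<r$. This parking function condition holds if and only if uniqueness holds for the text and survives every removal of repetitions.

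For a uniformly random text over $n$ words, the first characterisation breaks down at length of order $\sqrt n$. The second lasts until length $n(\log n+\log\log n)$.

## 1 Introduction

When a classifier rejects a message, we would like to know which words were responsible. The SHAP explanation of Lundberg and Lee [7] answers this by deleting tokens in all possible ways and averaging the changes in the output. The main argument for this particular average is a uniqueness theorem. Van Batenburg [1] proved that theorem in full by reducing it to a theorem of Young [16], and showed that the symmetry axiom cannot be left out.

His proof has one hypothesis that is not an axiom: the simplification function, which turns a set of features into an input, must be injective. This is what allows every cooperative game to be realised by a model. Now take the sentence "to be or not to be" and a model that only sees word counts. Deleting the first "to" gives the same input as deleting the second. Most games are therefore not realised by any model, and the axioms have fewer models to constrain. Duplicated records in data valuation cause the same problem. Do the axioms still single out SHAP?

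The answer depends on the axioms and on the word counts. Young's axioms and the linear axioms of Shapley [13] are equivalent under injectivity, but without it they come apart. For "to be or not to be", Shapley's axioms determine SHAP and Young's do not. For "a rose is a rose is a rose", both lists together do not determine it.

The closest earlier work comes from game theory. Neyman [9] and Pintér [11] give sufficient conditions for Young's theorem to hold on a subclass of games. We use Pintér's argument for the positive half of our first result. Games with groups of identical players are studied by Hernández-Lamoneda and Sánchez-Sánchez [4] and by Kiang [5]. The uniqueness statement in [5] concerns solutions that satisfy the axioms on all games, including those that no model realises. In cost sharing, SHAP for a bag of words is called the discrete Aumann–Shapley method [8]. Sprumont [14] characterises it using a merging and splitting axiom, which compares different count vectors. We keep the input fixed and add no axiom. To our knowledge, the criteria below are new.

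**Main contributions:** Chapter 2 gives the definitions. Chapter 3 shows how badly uniqueness can fail and states our theorems. In Chapter 4 we determine all bags of words for which the theorem of [1] remains true. In Chapter 5 we translate Shapley's axioms into one polynomial equation and derive the parking function criterion. In Chapter 6 we find the limiting probability of uniqueness for random texts.

## 2 Explanations and bags of words

### 2.1 Simplified models

Fix a text with $d$ tokens and $r$ different words. Token $i\in[d]$ is a copy of word $w(i)\in[r]$, and word $a$ occurs $m_a\ge1$ times. We call $a$ *repeated* if $m_a\ge2$. For $S\subseteq[d]$, let $s(S)$ be the count vector of $S$, so $s(S)_a=|S\cap w^{-1}(a)|$.

**Definition 1 (Bag of words):** The input is $x=m=(m_1,\dots,m_r)$, and the simplification function is $h_x(1_S)=s(S)$. A model $f$ is a real function of count vectors, and its simplified model is $f_x(S)=f(s(S))$. We write $V_m$ for the vector space of all simplified models. An *explanation* is a map $\phi:V_m\to\mathbb R^d$.

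The axioms of [1] concern one input at a time, so we lose nothing by fixing $x$. All tokens are present in $x$. Missingness is therefore an empty condition, and the restricted and unrestricted properties of [1] coincide.

For $v\in V_m$ and $S\subseteq[d]\setminus\{i\}$, put $\partial_iv(S)=v(S\cup\{i\})-v(S)$. The SHAP explanation is
$$\phi^{\rm SHAP}_i(v)=\sum_{S\subseteq[d]\setminus\{i\}}\frac{|S|!\,(d-1-|S|)!}{d!}\,\partial_iv(S).$$

Two tokens are *interchangeable* in $v$ if swapping them leaves $v$ unchanged. This is an equivalence relation, and each of its classes is a union of words.

### 2.2 Properties

Each property is required for all $v,v'\in V_m$ and all tokens $i,j$.

**Property 2 (Local accuracy):** $\sum_i\phi_i(v)=v([d])-v(\emptyset)$.

**Property 3 (Symmetry):** If $i$ and $j$ are interchangeable in $v$, then $\phi_i(v)=\phi_j(v)$.

**Property 4 (Consistency):** If $\partial_iv\ge\partial_iv'$ pointwise, then $\phi_i(v)\ge\phi_i(v')$.

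**Property 5 (Null feature):** If $\partial_iv=0$, then $\phi_i(v)=0$.

**Property 6 (Linearity):** The map $\phi$ is linear.

SHAP has all five properties [13, 16].

**Definition 7 (Rigidity):** We call $m$ *Young-rigid* if SHAP is the only explanation with Properties 2, 3 and 4. We call $m$ *Shapley-rigid* if SHAP is the only explanation with Properties 2, 3, 5 and 6.

### 2.3 Dividends and perturbations

The *dividends* of $v$ are the numbers $\hat v(T)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}v(S)$. They determine $v$ through $v(S)=\sum_{T\subseteq S}\hat v(T)$. We use three immediate consequences of these formulas.

- **(D1)** A permutation of the tokens preserves $v$ if and only if it preserves $\hat v$. In particular, $v\in V_m$ if and only if $\hat v(T)$ depends only on $s(T)$.
- **(D2)** If $i\in T$, then $\hat v(T)=\sum_{S\subseteq T\setminus\{i\}}(-1)^{|T|-1-|S|}\partial_iv(S)$.
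- **(D3)** We have $\partial_iv=0$ if and only if $\hat v(T)=0$ for all $T\ni i$.

The next lemma lets us build consistent explanations.

**Lemma 8:** Let $F:V_m\to\mathbb R^d$ satisfy symmetry and $\sum_iF_i=0$. Suppose there is a constant $C>0$ such that
$$|F_i(v)-F_i(v')|\le C\,\|\partial_iv-\partial_iv'\|_1\qquad\text{for all }i,v,v'.\tag{1}$$
Then $\phi^{\rm SHAP}+\varepsilon F$ has Properties 2, 3 and 4 for $0<\varepsilon\le1/(C\,d!)$.

*Proof.* Properties 2 and 3 are clear. Every coefficient in the definition of SHAP is at least $1/d!$. So $\partial_iv\ge\partial_iv'$ implies
$$\phi_i^{\rm SHAP}(v)-\phi_i^{\rm SHAP}(v')\ge\|\partial_iv-\partial_iv'\|_1/d!\ \ge\ \varepsilon\,|F_i(v)-F_i(v')|.\qquad\square$$

## 3 Discussion on injectivity

### 3.1 Counterexample: The axioms allow opposite explanations

Suppose that all words have the same count. For $v\in V_m$, define a game on the words by $\bar v(A)=v(w^{-1}(A))$. Let $\psi$ compute the Shapley value of each word in $\bar v$ and divide it equally over the copies of that word. This is the Owen value [10] for the partition into words.

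**Proposition 9:** The explanation $\psi$ has Properties 2–6. For $m=(2q,2q)$ there is a monotone model with values in $\{0,1\}$ on which $\psi$ gives the first word total credit $1$, while SHAP gives it at most $2^{1-q}$.

*Proof.* Local accuracy and linearity are clear. If tokens of words $a$ and $b$ are interchangeable in $v$, then $a$ and $b$ are interchangeable in $\bar v$. Since $m_a=m_b$, this gives symmetry. If $\partial_iv\ge\partial_iv'$ holds for one copy $i$ of $a$, then it holds for every copy. Adding the copies one at a time gives $\partial_a\bar v\ge\partial_a\bar v'$, so $\psi$ is consistent. Consistency and linearity imply Property 5.

Let $f(s_1,s_2)=1$ if $s_1=2q$, or if $s_1\ge1$ and $s_2\ge q$. Let $f=0$ otherwise. Then $\bar v(A)=1$ exactly when $1\in A$, so $\psi$ gives the first word credit $1$.

Its credit under SHAP is the probability that a copy of it switches $f$ from $0$ to $1$ when the tokens arrive in uniformly random order. For this to happen, the first $q$ tokens or the last $q$ tokens must all be copies of the second word. Each event has probability at most $2^{-q}$. $\square$

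### 3.2 Reformulation

The uniqueness theorem therefore needs a condition on the counts. For Young's axioms, the exact condition is the following.

**Theorem 10:** The vector $m$ is Young-rigid if and only if at most one word is repeated.

For Shapley's axioms, rare words can compensate for frequent ones.

**Theorem 11:** Let $m_1\le\dots\le m_r$.

(a) If $m_a\le a$ for all $a\le r-1$, then $m$ is Shapley-rigid.

(b) If $m_{k+1}\ge m_1+\dots+m_k+2$ for some $0\le k\le r-2$, then $m$ is not Shapley-rigid. In fact, some explanation other than SHAP has all of Properties 2–6.

The condition in (a) says that $(m_1,\dots,m_{r-1})$ is a *parking function* [6]. The case $k=0$ of (b) shows that a text with at least two different words can only be rigid if some word occurs exactly once. Together, the two parts characterise the parking condition.

**Corollary 12:** Let $m_1\le\dots\le m_r$. The following are equivalent:

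(i) $(m_1,\dots,m_{r-1})$ is a parking function;

(ii) every $m'$ with $1\le m'_a\le m_a$ for all $a$ is Shapley-rigid.

*Proof.* After sorting, $m'$ is still bounded by $m$ in every coordinate. So (i) implies (ii) by Theorem 11(a). If (i) fails, then $m_{k+1}\ge k+2$ for some $0\le k\le r-2$. Let $m'$ have $k$ entries equal to $1$, followed by $r-k$ entries equal to $k+2$. Then $m'\le m$, and Theorem 11(b) applies to $m'$. $\square$

These criteria decide almost all random texts.

**Theorem 13:** Draw $d$ tokens independently and uniformly from a vocabulary of $n$ words, and let $m$ list the nonzero counts. Let $n\to\infty$ and $d=d(n)\to\infty$.

(a) If $d^2/(2n)\to\mu\in[0,\infty)$, then $\mathbb P(m\text{ is Young-rigid})\to(1+\mu)e^{-\mu}$.

(b) At every growth rate of $d$,
$$\mathbb P(m\text{ is Shapley-rigid})=1-\exp\!\big(-d\,e^{-d/n}\big)+o(1).$$
In particular, for $d=\lfloor n(\log n+\log\log n+c)\rfloor$ this probability tends to $1-\exp(-e^{-c})$.

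Appendix A shows that Theorem 10 and Corollary 12 also hold for the stronger, permutation form of symmetry.

## 4 Game-theoretic characterisation

### 4.1 Uniqueness under Young's axioms

*Proof of Theorem 10.* We treat the two directions separately.

*At most one repeated word.* We adapt the induction of Pintér [11]. Let $\phi$ have Properties 2–4, and put $F=\phi-\phi^{\rm SHAP}$. Then $F$ satisfies symmetry and $\sum_iF_i=0$. By consistency, $F_i(v)$ depends only on $\partial_iv$.

Let $A$ be the set of copies of a most frequent word. For $A\subseteq B\subseteq[d]$, let $V^B$ be the space of set functions in which all tokens of $B$ are interchangeable. All other words occur once, so $V^B\subseteq V^A=V_m$. We show that $F=0$ on $V^B$ by downward induction on $|B|$.

Let $v\in V^B$ and $i\notin B$. We can write $\partial_iv(S)=g(|S\cap B|,S\setminus B)$ for some function $g$. Put $B'=B\cup\{i\}$ and
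$$v'(S)=\sum_{\ell=0}^{|S\cap B'|-1}g(\ell,S\setminus B').$$
Then $v'\in V^{B'}$ and $\partial_iv'=\partial_iv$. Hence $F_i(v)=F_i(v')=0$ by induction. The remaining values $F_j(v)$, $j\in B$, are equal and sum to zero, so they vanish as well. This last step also proves the base case $B=[d]$.

*At least two repeated words.* For each word $a$, put $\delta_a(v)=\hat v([d]\setminus\{j\})$, where $j$ is any copy of $a$. This is well defined by (D1). Let
$$\gamma(v)=\min_{a\ne b}|\delta_a(v)-\delta_b(v)|.$$
If $\gamma(v)=0$, put $F(v)=0$. Otherwise, let $a^+$ and $a^-$ be the repeated words with the largest and the smallest value of $\delta_a(v)$, and put
$$F_i(v)=\begin{cases}\gamma(v)/m_{a^+}&\text{if }w(i)=a^+,\\-\gamma(v)/m_{a^-}&\text{if }w(i)=a^-,\\0&\text{otherwise.}\end{cases}$$
Clearly $\sum_iF_i=0$. By (D1), the numbers $\delta_a(v)$ can be prescribed freely, so $F\neq0$.

Copies of the same word receive the same value. If copies of two different words $a,b$ are interchangeable in $v$, then $\delta_a(v)=\delta_b(v)$ by (D1), and so $F(v)=0$. Thus $F$ satisfies symmetry.

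It remains to check (1) when $i$ is a copy of a repeated word. Put $D=\|\partial_iv-\partial_iv'\|_1$. Every word has a copy $j\ne i$, so every $\delta_a$ is the dividend of a set containing $i$. By (D2), we get $|\delta_a(v)-\delta_a(v')|\le D$ for all $a$. There are two cases.

- The vectors $\delta(v)$ and $\delta(v')$ have distinct entries in the same order. Then $|F_i(v)-F_i(v')|\le|\gamma(v)-\gamma(v')|\le2D$.
- For some $a\neq b$, the numbers $y=\delta_a(v)-\delta_b(v)$ and $y'=\delta_a(v')-\delta_b(v')$ satisfy $yy'\le0$. Then $|F_i(v)-F_i(v')|\le|y|+|y'|=|y-y'|\le2D$.

Lemma 8 now gives an explanation other than SHAP with Properties 2–4. $\square$

### 4.2 Signs and word order

The perturbation can reverse an explanation completely. Choose $v$ with $F(v)\neq0$. Adding a linear function of the counts shifts SHAP by an arbitrary vector that is constant on each word. It leaves $F$ unchanged, because $F$ only uses dividends of sets of size $d-1\ge3$. We can therefore arrange that $\phi^{\rm SHAP}(v)=-\varepsilon F(v)/2$. On this model, the new explanation equals $-\phi^{\rm SHAP}(v)\ne0$.

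The construction also applies to models that see the order of the tokens.

**Corollary 14:** Let $h_x(1_S)$ be the subsequence of the text with positions $S$, and let models be arbitrary functions of sequences. Suppose that two maximal runs of equal tokens each have length at least $2$. Then Properties 2–4 do not determine SHAP.

*Proof.* Treat each maximal run as a word, and let $m$ list the run lengths. All simplified models lie in $V_m$, so the explanation above restricts to them and keeps its properties. Deleting one token from different runs gives different sequences. Let $f$ take distinct values on these sequences and vanish on all shorter ones. Then $\gamma(f_x)>0$, so the restriction differs from SHAP. $\square$

## 5 Linear explanations as solutions to a polynomial equation

Shapley's proof writes a game as a combination of unanimity games. Most of those games do not lie in $V_m$, so we need a different method.

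### 5.1 Reduction to a polynomial equation

Let $P_m$ be the space of real polynomials in $z_1,\dots,z_r$ with degree at most $m_a$ in each $z_a$. Define $P_{m-1}$ in the same way, with bounds $m_a-1$. We call a polynomial *multilinear* if it has degree at most one in each variable. With an extra variable $t$, put
$$Q_a(t)=\prod_{b\ne a}(1+tz_b)=\sum_{j=0}^{r-1}e_{aj}\,t^j,\qquad G(t)=\sum_{a=1}^rm_az_aQ_a(t)=\sum_{j=0}^{r-1}g_j\,t^j.$$
The polynomials $z_ae_{aj}$ and $g_j$ are multilinear.

**Proposition 15:** The differences $\phi-\phi^{\rm SHAP}$, where $\phi$ has Properties 2, 3, 5 and 6, form a vector space isomorphic to the space of solutions of
$$p_0g_0+\dots+p_{r-1}g_{r-1}=0,\qquad p_0,\dots,p_{r-1}\in P_{m-1}.\tag{2}$$

We postpone the proof to Section 5.2, and first use the proposition.

*Proof of Theorem 11(a).* For $r=1$, symmetry and local accuracy already determine $\phi$. Let $r\ge2$ and let $(p_j)$ solve (2). Substitute a real number $\zeta\neq0$ for $z_r$. The $g_j$ become $r$ multilinear polynomials in $r-1$ variables. We claim that their homogenisations have no common zero in $(\mathbb P^1_{\mathbb C})^{r-1}$.

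Write $z_a=\alpha_a/\beta_a$ with $(\alpha_a,\beta_a)\ne(0,0)$, and put $(\alpha_r,\beta_r)=(\zeta,1)$. At a common zero, the polynomial
$$\sum_am_a\alpha_a\prod_{b\ne a}(\beta_b+t\alpha_b)$$
vanishes for all $t$. Multiply by $t$ and divide by the nonzero polynomial $\prod_b(\beta_b+t\alpha_b)$. This gives
$$\sum_am_a\frac{t\alpha_a}{\beta_a+t\alpha_a}=0.$$
As $t\to\infty$, the left side tends to $\sum_{a:\,\alpha_a\ne0}m_a\ge m_r>0$. This contradiction proves the claim.

By the parking condition, each $p_j$ has degree at most $a-1$ in $z_a$ for $a\le r-1$. Lemma 20 in Appendix B now shows that every $p_j$ vanishes when $z_r=\zeta$. Since $\zeta\ne0$ was arbitrary, every $p_j$ is zero. $\square$

*Proof of Theorem 11(b).* Put $M=m_1+\dots+m_k$, $H=\{k+1,\dots,r\}$ and $J=M+r-k$. Note that $J\ge M+2$. Define
$$\Pi_H=\prod_{a\in H}(1+tz_a),\qquad G_H=\sum_{a\in H}m_az_a\prod_{b\in H\setminus\{a\}}(1+tz_b),$$
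and
$$R_\ell=\ell\,t^{\ell-1}\Pi_H+t^\ell G_H\qquad(0\le\ell\le M).\tag{3}$$
Each $R_\ell$ has degree at most $J-1$ in $t$. The coefficients of the $R_\ell$ form an $(M+1)\times J$ matrix, whose entries are multilinear in the variables $z_a$, $a\in H$.

Over the field of rational functions, this matrix has some rank $\rho\le M+1<J$. Choose an invertible $\rho\times\rho$ submatrix and add one more column to it. The signed maximal minors of the result, padded with zeros, form a nonzero kernel vector $(\lambda_0,\dots,\lambda_{J-1})$ of the whole matrix. Each $\lambda_j$ is a polynomial in the $z_a$, $a\in H$, with degree at most $M+1\le m_a-1$ in $z_a$. Define an $\mathbb R[z]$-linear map $\Lambda$ by $\Lambda(t^j)=\lambda_j$ for $j<J$. Then $\Lambda(R_\ell)=0$ for all $\ell$.

Now put
$$\Phi=\prod_{a\le k}(1+tz_a)^{m_a}=\sum_{\ell=0}^M\Phi_\ell t^\ell,\qquad\Psi=\prod_{a\le k}(1+tz_a)^{m_a-1}=\sum_{\ell=0}^{M-k}\Psi_\ell t^\ell.$$
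The product rule gives
$$\Psi G=\frac{\partial\Phi}{\partial t}\,\Pi_H+\Phi\,G_H=\sum_{\ell=0}^M\Phi_\ell R_\ell.$$
For $0\le j\le r-1$, the polynomial $t^j\Psi$ has degree at most $J-1$ in $t$, so we can define
$$p_j=\Lambda(t^j\Psi)=\sum_{\ell=0}^{M-k}\Psi_\ell\,\lambda_{j+\ell}\ \in P_{m-1}.$$
Then $\sum_jp_jg_j=\Lambda(\Psi G)=0$, so $(p_j)$ solves (2).

Each $\Psi_\ell$ is nonzero and homogeneous of degree $\ell$ in $z_1,\dots,z_k$, and the $\lambda_j$ do not contain these variables. If all $p_j$ were zero, all $\lambda_{j+\ell}$ would therefore be zero. The indices $j+\ell$ cover $0,\dots,J-1$, so this is impossible.

Proposition 15 now gives a nonzero difference $F$. Each $F_i$ is linear and vanishes when $\partial_iv=0$. It is thus a linear function of $\partial_iv$, and (1) holds. By Lemma 8, $\phi^{\rm SHAP}+\varepsilon F$ has Properties 2–6 for small $\varepsilon>0$. $\square$

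### 5.2 Intermediate results

For $0\le s\le m$, let $u_s$ have dividend $1$ on the sets with count vector $s$ and dividend $0$ elsewhere. By (D1), the $u_s$ form a basis of $V_m$.

Let $F:V_m\to\mathbb R^d$ be a linear map that gives all copies of word $a$ the same value $F_a$. We encode $F$ by the polynomials
$$B_a=\sum_{0\le s\le m}F_a(u_s)\,z_1^{s_1}\cdots z_r^{s_r}\in P_m.$$
This is a linear bijection between such maps and $P_m^{\,r}$.

**Lemma 16:**

(a) $\sum_{i}F_i=0$ if and only if $\sum_am_aB_a=0$.

(b) $F$ has the null feature property if and only if $z_a$ divides $B_a$ for all $a$.

(c) $F$ satisfies symmetry if and only if $z_a-z_b$ divides $B_a-B_b$ for all $a\ne b$.

*Proof.* Part (a) is immediate. Let $i$ be a copy of $a$. By (D3), the models with $\partial_iv=0$ are spanned by the $u_s$ with $s_a=0$. This proves (b).

By (D1), the copies of $a$ and $b$ are interchangeable in $v$ exactly when the coefficient of $u_s$ in $v$ depends only on $s_a+s_b$ and the other coordinates of $s$. These models are spanned by the sums $\sum u_s$ in which those data are held fixed. The values of $F_a-F_b$ on these sums are the coefficients of $B_a-B_b$ after the substitution $z_b=z_a$. This proves (c). $\square$

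Conditions (b) and (c) say that the vector field $(B_1,\dots,B_r)$ is tangent to all hyperplanes $z_a=0$ and $z_a=z_b$. We solve them with the determinant argument behind Saito's criterion [12], keeping track of the degree in each variable.

**Lemma 17:** Polynomials $B_1,\dots,B_r\in P_m$ satisfy the divisibility conditions of Lemma 16(b) and (c) if and only if
$$B_a=z_a\sum_{j=0}^{r-1}e_{aj}\,p_j\qquad\text{for all }a,\tag{4}$$
for some $p_0,\dots,p_{r-1}\in P_{m-1}$. These $p_j$ are unique.

*Proof.* Let $E$ be the $r\times r$ matrix with multilinear entries $z_ae_{aj}$. Row $a$ vanishes when $z_a=0$, and rows $a$ and $b$ agree when $z_a=z_b$. Hence every tuple of the form (4) lies in $P_m^{\,r}$ and satisfies the conditions.

For the converse, put $\Delta=\prod_{a<b}(z_a-z_b)$. We have
$$\sum_je_{aj}(-z_b)^{r-1-j}=\prod_{c\neq a}(z_c-z_b).$$
So the matrix $(e_{aj})$ times a Vandermonde matrix is a diagonal matrix with determinant $\pm\Delta^2$. It follows that $\det E=\pm z_1\cdots z_r\,\Delta$. This polynomial has degree exactly $r$ in each variable.

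By Cramer's rule, (4) has the unique rational solution $p_j=\det E_j/\det E$, where $E_j$ is $E$ with column $j$ replaced by $(B_a)_a$. By the divisibility conditions, $E_j$ has a zero row when $z_a=0$ and two equal rows when $z_a=z_b$. Thus every linear factor of $\det E$ divides $\det E_j$. These factors are distinct, so $p_j$ is a polynomial. Its degree in $z_a$ is at most $(m_a+r-1)-r=m_a-1$. $\square$

*Proof of Proposition 15.* The differences are exactly the linear maps $F$ with symmetry, the null feature property and $\sum_iF_i=0$. By Lemmas 16 and 17, they correspond to the tuples $(p_j)$ in $P_{m-1}^{\,r}$ for which $\sum_am_aB_a=0$. By (4), this sum equals $\sum_jp_jg_j$. $\square$

### 5.3 Discussion on the remaining count vectors

Some vectors satisfy neither condition of Theorem 11. For each of them, (2) is a finite rank test, but we do not have a closed formula for its outcome. Both outcomes occur, so Corollary 12(ii) cannot be replaced by rigidity of $m$ alone.

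**Proposition 18:** The vector $(1,1,2,5,5)$ is Shapley-rigid. The vector $(1,1,2,5,\dots,5)$ with sixteen fives is not.

*Proof.* For the second vector, take all $p_j$ symmetric in the last sixteen variables. Such tuples form a space of dimension $19\cdot2\binom{20}{4}=184110$. The sum $\sum p_jg_j\in P_m$ is symmetric in those variables and in $z_1,z_2$. It therefore lies in a space of dimension $3\cdot3\binom{21}{5}=183141$. Hence (2) has a nonzero solution.

For the first vector, use (3) with $H=\{4,5\}$. Then $R_\ell$ has degree exactly $\ell+1$ in $t$. With $(y_0,y_1,y_2)=(1,z_1+z_2,z_1z_2)$, we have
$$G=\sum_{\ell=0}^2y_\ell\,(R_\ell+z_3R_{\ell+2}/t).$$
Write a solution of (2) as $p_j=p_j^0+z_3p_j^1$, with $p_j^0,p_j^1\in\mathbb R[z_4,z_5]$. Define linear functionals over $\mathbb R(z_4,z_5)$ by $\Lambda_0(t^j)=p_j^0$ and $\Lambda_1(t^{j+1})=p_j^1$ for $0\le j\le4$. Equation (2) becomes
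$$\Lambda_0(R_\ell)=0,\qquad\Lambda_0(R_{\ell+2}/t)+\Lambda_1(tR_\ell)=0,\qquad\Lambda_1(R_{\ell+2})=0\qquad(\ell=0,1,2).$$

Let $\Lambda$ be the unique functional on polynomials of degree at most $5$ with $\Lambda(1)=p_0^0$ and $\Lambda(R_0)=\dots=\Lambda(R_4)=0$. Since $R_{\ell+2}/t+tR_\ell=2R_{\ell+1}$, the pair $(\Lambda,\Lambda)$ also solves the system. So does the pair $(\Lambda_0-\Lambda,\Lambda_1-\Lambda)$.

The first equations show that $\Lambda_0-\Lambda$ vanishes in degrees at most $3$. The others then show that $\Lambda_1-\Lambda$ vanishes on $tR_0,tR_1,R_2,R_3,R_4$. The first three of these span the same space as $tG_H,t^2G_H,t\Pi_H$. This is the span of $t,t^2,t^3$, because $G_H$ does not divide $\Pi_H$. Hence $\Lambda_1$ agrees with $\Lambda$. By the middle equation for $\ell=2$, so does $\Lambda_0$.

Put $\sigma=z_4+z_5$, $\pi=z_4z_5$ and $\lambda_\ell=\Lambda(t^\ell)$. The equations $\Lambda(R_\ell)=0$ read
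$$\ell\lambda_{\ell-1}+(\ell+5)\sigma\lambda_\ell+(\ell+10)\pi\lambda_{\ell+1}=0.$$
Solving this recursion gives $\pi^5\lambda_5=\lambda_0U$, where the polynomial $U$ is congruent modulo $\pi$ to a nonzero constant times $\sigma^5$. Since $\lambda_5=p_4^1$ is a polynomial, $\pi^5$ divides $\lambda_0=p_0^0$. But $p_0^0$ has degree at most $4$ in $z_4$. So $\lambda_0=0$, which gives $\Lambda=0$ and $p_j=0$ for all $j$. $\square$

## 6 Random texts

We combine Theorems 10 and 11 with classical occupancy estimates of the kind used by Erdős and Rényi [2].

*Proof of Theorem 13.* Let $N_j$ be the number of words that occur exactly $j$ times. Put $\eta=d/n$ and $\mu_j=n\eta^je^{-\eta}/j!$, and write $(y)_q=y(y-1)\cdots(y-q+1)$. If $\eta\le2\log n$, then for fixed $j,q\ge1$,
$$\mathbb E\,(N_j)_q=(n)_q\,\frac{(d)_{jq}}{(j!)^q\,n^{jq}}\Big(1-\frac qn\Big)^{d-jq}=(1+o(1))\,\mu_j^q.$$
So $N_j$ is asymptotically Poisson if $\mu_j$ has a finite limit. By Chebyshev's inequality, $N_j/\mu_j\to1$ in probability if $\mu_j\to\infty$.

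(a) Here $\mu_2\to\mu$. The expected number of words with three or more copies is at most $d^3/n^2\to0$. The number of repeated words is therefore asymptotically Poisson with mean $\mu$, and Theorem 10 gives the result.

(b) By passing to subsequences, we may assume that $\mu_1=de^{-d/n}$ converges in $[0,\infty]$ and that one of the cases below holds throughout. With probability tending to one, $r\ge2$. In that event, $N_1=0$ rules out rigidity by Theorem 11(b).

If $\eta>2\log n$, then $\mu_1\to0$ and $\mathbb EN_1\le e^{1/n}\mu_1\to0$. Both sides of the formula then tend to zero.

Let $\eta\le2\log n$. Then $\mathbb P(N_1\ge1)=1-e^{-\mu_1}+o(1)$. By Theorem 11(a), it suffices to show that $N_1\ge1$ implies the parking condition outside an event of vanishing probability. Put $K=\lceil15\log n\rceil$. Some count reaches $K$ with probability at most $n(e\eta/K)^K\to0$. So we only need $m_a\le a$ for $a\le K$. In each case below, the statements about the text hold with probability tending to one.

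*Case $d\le n^{1/3}$:* No word is repeated, since $d^2/n\to0$.

*Case $d>n^{1/3}$ and $\eta\le\frac12\log n$:* We have $\mu_1\ge n^{1/3}/e$. Hence $N_1\ge K$, and $m_a=1$ for $a\le K$.

*Case $\eta>\frac12\log n$ and $\mu_1\to0$:* We have $N_1=0$, so there is nothing to prove.

*Case $\eta>\frac12\log n$ and $\lim\mu_1>0$:* We have $\mu_2=\mu_1\eta/2\to\infty$ and $\mu_3/K=\mu_1\eta^2/(6K)\to\infty$. Hence $N_2\ge1$ and $N_3\ge K$. If also $N_1\ge1$, then $m_1=1$, $m_2\le2$ and $m_a\le3$ for $a\le K$. $\square$

## 7 Conclusion

### 7.1 Summary

The injectivity hypothesis in [1] cannot simply be dropped. For bags of words, the characterisation by local accuracy, symmetry and consistency survives one repeated word and fails with two. The characterisation by Shapley's axioms holds under a parking function condition, which is exact if uniqueness must also survive the removal of repetitions.

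For individual count vectors between the two conditions of Theorem 11, we obtained a finite test but no closed criterion. In uniformly random texts, such vectors have vanishing probability.

## Appendix A: Symmetry under permutations

Van Batenburg [1, Appendix A] compares Property 3 with a permutation form of symmetry. For a permutation $\sigma$ of the tokens, put $(v\circ\sigma)(S)=v(\sigma(S))$. We call $\phi$ *anonymous* if $\phi_i(v\circ\sigma)=\phi_{\sigma(i)}(v)$ whenever both $v$ and $v\circ\sigma$ lie in $V_m$. SHAP is anonymous, and anonymity implies symmetry.

**Proposition 19:** Theorem 10 and Corollary 12 remain true when symmetry is replaced by anonymity.

*Proof.* It suffices to show that the perturbations $F$ in their proofs are anonymous. Let $v$ and $v'=v\circ\sigma$ lie in $V_m$. Then $\sigma$ maps the interchangeability classes of $v'$ onto those of $v$.

*Theorem 10.* If $\gamma(v)=\gamma(v')=0$, then $F$ vanishes on both models. Otherwise one model has $r$ classes, so both do, and these classes are the words. Hence $\sigma$ maps words onto words and $\delta_{w(i)}(v')=\delta_{w(\sigma(i))}(v)$. This gives $F_i(v')=F_{\sigma(i)}(v)$.

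*Corollary 12.* Here $k$ words have count $1$ and the others have count $k+2$. In the proof of Theorem 11(b), we have $\Psi=1$, and all matrix entries are symmetric in the variables of $H$. So the $p_j=\lambda_j$ are symmetric in these variables and free of the others. By (4), $F_i(v\circ\tau)=F_{\tau(i)}(v)$ for every permutation $\tau$ that maps words onto words.

Division by $k+2$ shows that the size of a class determines how many words of each count it contains. We can therefore choose such a $\tau$ with $\tau(C)=\sigma(C)$ for every class $C$ of $v'$. Then $\sigma\tau^{-1}$ preserves each class of $v$, so $v\circ\sigma=v\circ\tau$. Since $\tau(i)$ and $\sigma(i)$ are interchangeable in $v$, we get $F_i(v')=F_{\tau(i)}(v)=F_{\sigma(i)}(v)$. $\square$

## Appendix B: Applicable algebra

The following lemma is known. It is a case of the determinantal formula for hyperdeterminants of boundary format [3, Chapter 14, §3]; see also [15]. We include the standard short proof.

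**Lemma 20:** Let $g_0,\dots,g_n$ be multilinear polynomials in $z_1,\dots,z_n$. Suppose that their homogenisations of degree $(1,\dots,1)$ have no common zero in $(\mathbb P^1_{\mathbb C})^n$. If $\sum_jp_jg_j=0$ and each $p_j$ has degree at most $a-1$ in $z_a$ for every $a$, then all $p_j$ are zero.

*Proof.* Since the $g_j$ have no common zero, their Koszul complex is exact. Twisting it by $\mathcal O(1,2,\dots,n)$ gives an exact sequence of sheaves
$$0\to\mathcal K_{n+1}\to\dots\to\mathcal K_1\to\mathcal K_0\to0,\qquad\mathcal K_q=\mathcal O(1-q,\dots,n-q)^{\oplus\binom{n+1}{q}}.$$
For $2\le q\le n+1$, the degree in position $q-1$ equals $-1$. All cohomology groups of $\mathcal O_{\mathbb P^1}(-1)$ vanish. By the Künneth formula, so do those of $\mathcal K_q$.

Let $\mathcal Z_q$ be the image of $\mathcal K_q\to\mathcal K_{q-1}$, with $\mathcal Z_{n+2}=0$. The exact sequences $0\to\mathcal Z_{q+1}\to\mathcal K_q\to\mathcal Z_q\to0$ show by downward induction that $\mathcal Z_2$ has no cohomology. In particular, it has no nonzero global section. But $\mathcal Z_2$ is the kernel of $\mathcal K_1\to\mathcal K_0$, so its global sections are exactly the tuples $(p_j)$ in the statement. $\square$
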